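# Adaptive finite element discretizations of boundary control problems: error estimates and optimal rates uniformly up to a nondegenerate bang-bang limit

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study adaptive finite elements for Neumann boundary control with bilateral control bounds on a polygon when the control cost $\alpha$ is small or zero. We assume that the co-state for $\alpha=0$ has only nondegenerate zeros on the control boundary. Under conditions on the data and on the Dirichlet–Neumann junctions, which are in force throughout, this holds for an open and dense set of desired states in $L^q$, $q>2$. For the variational discretization with elements of any degree, we consider the energy norm residual estimator, augmented by a mesh size term of arbitrarily high order. We prove that it is reliable and, up to oscillations and this term, efficient on every shape-regular mesh, with constants independent of $\alpha\in[0,1]$. The control error is measured in $L^1$ and in the $\alpha$-weighted $L^2$ norm. The adaptive loop converges linearly and, for bulk parameters below the usual threshold, with optimal rates, again uniformly in $\alpha$. For piecewise constant controls we obtain uniform reliability with one additional computable term.

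**Keywords:** *a posteriori* error analysis, boundary control problems, bang-bang controls, parameter robustness, adaptive finite element methods, optimal rates

## 1. INTRODUCTION

Adaptive finite element methods for linear elliptic problems are well understood. Residual estimators are equivalent to the error up to oscillations, and a bulk criterion yields optimal rates (cf., e.g., [2–4,8,21,22]). Much of this theory has been carried over to control constrained problems with a fixed control cost $\alpha>0$. Hoppe, Iliash, Iyyunni and Sweilam [17] proved reliability and efficiency for Neumann boundary control. We refer to [19] for a general framework, to [18] for convergence, and to [14] for optimal rates in the case of the variational discretization and a fine initial mesh.

The constants in these error bounds blow up as $\alpha\to0$. Yet the experiments in [17] use $\alpha=10^{-3}$ and $\alpha=10^{-5}$, and their controls are practically bang-bang. The best general results we know are due to Gaspoz, Kreuzer, Veeser and Wollner [11,12]. In a rescaled norm, their Céa constant and their gap between upper and lower bound are $O(\alpha^{-1/2})$, and both stay bounded if the mesh is fine relative to $\alpha$. Under a structural condition on the co-state, estimates that survive the limit are known for distributed controls: *a priori* bounds [6,7], robust *a posteriori* upper bounds [23], and, for $\alpha=0$, estimators based on the maximum norm of the co-state error [9,10]. To our knowledge, neither a two-sided bound on arbitrary meshes nor an optimality theorem has been available uniformly in $\alpha$.

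We prove both for the problem of [17], discretized variationally, under the assumptions (A1), (A2) below and for desired states that are regular in the sense of Definition 2.1. In particular,

$$\|y-y_h\|_{1,\Omega}+\|p-p_h\|_{1,\Omega}\le C\eta,\qquad \|u-u_h\|_{L^1(\Gamma_1)}+\alpha^{1/2}\|u-u_h\|_{0,\Gamma_1}\le C\eta^{1+\kappa},$$

where $\eta$ is the residual estimator including a mesh size term, and $C,\kappa>0$ depend neither on $\alpha\in[0,1]$ nor on the mesh.

The obstacle is specific to boundary control. A discrete switching point is displaced according to a point value of the co-state error, which the energy norm does not control. Moreover, a displacement $\delta$ changes the state by $\delta|\log\delta|^{1/2}$ in $H^1$. The usual compact perturbation argument therefore fails. Our key observation is that the switching creates a singularity of the state which cannot be approximated unless the mesh is fine at all scales around the switching point. On such a mesh, the relevant part of the co-state error is of higher order.

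Section 2 introduces the problem and shows that regularity is generic. Sections 3 and 4 describe the discretization and the estimator. Reliability is proved in Section 5, where piecewise constant controls are also covered. Section 6 treats efficiency and the need for a nondegeneracy condition. Section 7 establishes optimality of the adaptive loop, and Section 8 gives explicit rates.

## 2. THE BOUNDARY CONTROL PROBLEM

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon. Its boundary $\Gamma$ consists of finitely many open sides and of vertices, where the angle $\pi$ is allowed. Let $\Gamma_1\ne\varnothing$ be the closure of a union of sides and $\Gamma_2$, possibly empty, the closure of the remaining sides. The points of $\Gamma_1\cap\Gamma_2$ are called *junctions*. For $\alpha\in[0,1]$ we consider

$$\text{minimize }\ \tfrac12\|y-y^d\|_{0,\Omega}^2+\tfrac\alpha2\|u-u^d\|_{0,\Gamma_1}^2\quad\text{over }(y,u)\in V\times K, \tag{2.1a}$$

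$$\text{subject to }\ -\Delta y+cy=f\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma_1. \tag{2.1b}$$

Here $V:=\{v\in H^1(\Omega): v|_{\Gamma_2}=0\}$ and $K:=\{v\in L^2(\Gamma_1):\psi^{(1)}\le v\le\psi^{(2)}\}$. We assume throughout:

**(A1)** $c>0$ is constant, $f,y^d\in L^q(\Omega)$ with $2<q<\infty$, and $u^d$ and $\psi^{(1)}<\psi^{(2)}$ are Hölder continuous on $\Gamma_1$.

**(A2)** The interior angle at each junction $z$ satisfies $\omega_z\ge\pi/2$. If $\omega_z=\pi/2$, then $\psi^{(1)}(z)\psi^{(2)}(z)\neq0$.

This includes the pure Neumann problem on any Lipschitz polygon and the setting of Example 1 in [17].

Let $a(v,w):=(\nabla v,\nabla w)_{0,\Omega}+c(v,w)_{0,\Omega}$. The control-to-state map $u\mapsto y(u)$ is injective, so (2.1) has a unique solution also for $\alpha=0$. With the co-state $p\in V$ and the co-control $\sigma:=p-\alpha(u-u^d)$, it is characterized by

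$$a(y,v)=(f,v)_{0,\Omega}+(u,v)_{0,\Gamma_1},\qquad a(p,v)=(y^d-y,v)_{0,\Omega},\qquad v\in V, \tag{2.2a}$$

$$u\in K,\qquad \sigma(u-v)\ge0\ \text{ a.e. on }\Gamma_1,\qquad v\in K. \tag{2.2b}$$

We abbreviate (2.2b) by $u\in\Pi_\alpha(p)$. For $\alpha>0$ it says that $u$ is the projection of $u^d+p/\alpha$ onto $[\psi^{(1)},\psi^{(2)}]$. For $\alpha=0$ it says that $u=\psi^{(1)}$ where $p<0$ and $u=\psi^{(2)}$ where $p>0$. The solution for $\alpha=0$ is denoted by $(y_0,p_0,u_0)$.

We use three standard facts. For the first two see [15, Chapters 4 and 5], noting that all positive corner exponents exceed $1/4$.

**(R1)** Let $1<t\le9/8$. If $F\in L^t(\Omega)$ and $g\in W^{1-1/t,t}$ on each side, the solution $v\in V$ of $a(v,\cdot)=(F,\cdot)_{0,\Omega}+(g,\cdot)_{0,\Gamma_1}$ lies in $W^{2,t}(\Omega)$, with the corresponding bound.

**(R2)** Let $\mathscr D$ be the space of $v\in V$ such that $a(v,\cdot)=(Av,\cdot)_{0,\Omega}$ with $Av\in L^q(\Omega)$, normed by $\|Av\|_{L^q}$. For some $\beta\in(0,1)$ it embeds into $C^\beta(\overline\Omega)$. By reflection, it embeds into $W^{2,q}\subset C^{1,\beta}$ near points of open sides and near right-angled junctions. In polar coordinates at a junction $z$, with $\varphi=0$ on $\Gamma_1$ and $\lambda_z:=\pi/(2\omega_z)\le1$,

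$$v=\gamma_z(v)\,r^{\lambda_z}\cos\lambda_z\varphi+v_{\rm reg},\qquad |v_{\rm reg}|+r|\nabla v_{\rm reg}|\le Cr^{\lambda_z+\beta}\|v\|_{\mathscr D},$$

where $\gamma_z$ is a bounded linear functional. We take $\beta$ no larger than the Hölder exponents in (A1).

**(R3)** $\|v\|_{L^t(\Omega)}+\|v\|_{L^t(\Gamma)}\le C\sqrt t\,\|v\|_{1,\Omega}$ for $t\ge2$ (Trudinger's inequality and its trace version).

**Definition 2.1.** The desired state $y^d$ is *regular* if

1. the zeros of $p_0$ on the open sides of $\Gamma_1$ are simple,
2. $p_0\ne0$ at the vertices on $\Gamma_1$ that are not junctions,
3. $\gamma_z(p_0)\neq0$ at every junction $z$.

Nothing is assumed about the solutions for $\alpha>0$.

**Proposition 2.1.** *The regular desired states form an open and dense subset of $L^q(\Omega)$.*

**Proof.** The state $y_0$ is the $L^2$ projection of $y^d$ onto a convex set that is bounded in $H^1(\Omega)$. Hence $y_0\in L^q(\Omega)$ and $p_0\in\mathscr D$ depend continuously on $y^d$. By (R2), the three conditions define an open subset of $\mathscr D$. This proves openness.

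For density, observe that any pair $p\in\mathscr D$, $u\in\Pi_0(p)$ is optimal for $\alpha=0$ and the desired state $y(u)+Ap$. Let $W$ be a finite union of compact intervals in the open sides of $\Gamma_1$. Put $v_W:=\psi^{(1)}$ on $W$ and $v_W:=\psi^{(2)}$ elsewhere. Such functions are weakly dense in $K$. Let $u_W:=v_W$ on $\{p_0=0\}$ and $u_W:=u_0$ elsewhere. Since $u\mapsto y(u)\in L^q(\Omega)$ is affine and compact, we can choose $W$ so that $y(u_W)+Ap_0$ is as close to $y^d$ as we wish.

Choose $\phi_W\in\mathscr D$ with a nonnegative trace that is positive exactly in the interior of $W$. Choose $\phi\in\mathscr D$ positive on $\Gamma_1$ except at the junctions, where $\gamma_z(\phi)>0$. A sum of radial bump functions and of radially cut off functions $r^{\lambda_z}\cos\lambda_z\varphi$ will do. Apply Sard's theorem to the $C^1$ function $(p_0-\phi_W/n)/\phi$ on the open sides. It yields $s_n\in(0,n^{-2})$ such that

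$$p_n:=p_0-\phi_W/n+s_n\phi$$

satisfies condition 1. Conditions 2 and 3 exclude only finitely many further values of $s_n$. Now $p_n\to p_0$ in $\mathscr D$, and the controls $u_n\in\Pi_0(p_n)$ converge to $u_W$ almost everywhere. Thus the regular desired states $y(u_n)+Ap_n$ converge to $y(u_W)+Ap_0$. □

From now on $y^d$ is regular, except in Proposition 6.1. The zero set $Z$ of $p_0$ on $\Gamma_1$ is finite and consists of the junctions and the *switching points*. At the latter we put $\lambda_z:=1$.

We write $\lesssim$ and $\approx$ for inequalities whose constants may depend on the data and on fixed parameters of the method, such as degree and shape regularity, but **not on $\alpha$ or on the mesh**. The letter $\kappa$ denotes a positive exponent of the same kind, which may decrease from line to line. The desired state enters only through its norm and the nondegeneracy of $p_0$, so all constants are locally uniform in $y^d$.

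With $d:=\min\{1,\operatorname{dist}(\cdot,Z)\}$ we have $|p_0|\gtrsim d$ on $\Gamma_1$. If $|w|\lesssim1$, then

$$\|w\|_{L^1}^2\lesssim\int_{\Gamma_1}d\,|w|,\qquad \|w\|_*:=\sup_{v\in V}\frac{(w,v)_{0,\Gamma_1}}{\|v\|_{1,\Omega}}\lesssim\Lambda(\|w\|_{L^1}), \tag{2.3}$$

where $\Lambda(\tau):=\tau\log^{1/2}(e+1/\tau)$. The first bound follows by optimizing $\|w\|_{L^1}\le C\tau+\tau^{-1}\int d|w|$. The second follows from (R3) with $t=2+|\log\|w\|_{L^1}|$.

The next lemma adapts the growth arguments of [7,24].

**Lemma 2.1.** *We have $\|u-u_0\|_{L^1}+\|p-p_0\|_{\mathscr D}\lesssim\alpha$. Moreover, for $w=u-v$ with $v\in K$,*

$$\mathscr N(w)^2:=\alpha\|w\|_{0,\Gamma_1}^2+(\sigma,w)_{0,\Gamma_1}\gtrsim\int_{\Gamma_1}(\alpha+d)\,w^2+\|w\|_{L^1}^2. \tag{2.4}$$

**Proof.** By (2.3) and (2.2),

$$\|u_0-u\|_{L^1}^2\lesssim(p_0,u_0-u)_{0,\Gamma_1}\le(p_0-\sigma,u_0-u)_{0,\Gamma_1}=-\|y_0-y\|_{0,\Omega}^2+\alpha(u-u^d,u_0-u)_{0,\Gamma_1}.$$

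Hence $\|u-u_0\|_{L^1}\lesssim\alpha$. Duality and (R1) give $\|p-p_0\|_{\mathscr D}=\|y-y_0\|_{L^q}\lesssim\|u-u_0\|_{L^1}$.

It follows that $\alpha+|\sigma|\gtrsim\alpha+d$, and that $|\sigma|\gtrsim d$ where $d>C\alpha$. Since $\sigma w=|\sigma||w|\gtrsim|\sigma|w^2$, the integral in (2.4) is bounded as claimed. For the $L^1$ norm, use the Cauchy–Schwarz inequality on $\{d\le C\alpha\}$ and (2.3) on its complement. □

## 3. FINITE ELEMENT APPROXIMATION

Let $\mathscr T_h$ be a conforming shape-regular triangulation that resolves the sides. We set $h_T:=|T|^{1/2}$ and $h:=\max h_T$. No restriction is placed on the grading. Let $V_h\subset V$ be the Lagrange space of degree $k\ge1$, with nodal interpolation $I_h$ and $a$-orthogonal projection $R_h$. The variational discretization [16] leads to $y_h,p_h\in V_h$ and $u_h$ with

$$a(y_h,v_h)=(f,v_h)_{0,\Omega}+(u_h,v_h)_{0,\Gamma_1},\qquad a(p_h,v_h)=(y^d-y_h,v_h)_{0,\Omega},\qquad v_h\in V_h, \tag{3.1a}$$

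$$u_h\in\Pi_\alpha(p_h). \tag{3.1b}$$

A solution exists. For $\alpha=0$ the control $u_h$ need not be unique, and any choice is allowed.

For reliability we admit, more generally, *approximate solutions*. These satisfy (3.1a) with an arbitrary $u_h$ bounded in modulus by $\max_i\|\psi^{(i)}\|_{L^\infty}$. An example is the piecewise constant scheme of [17] with edgewise averaged bounds. We then pick $\tilde u_h\in\Pi_\alpha(p_h)$ and define

$$|w|_\alpha:=\|w\|_{L^1(\Gamma_1)}+\alpha^{1/2}\|w\|_{0,\Gamma_1},\qquad\delta_h:=|u_h-\tilde u_h|_\alpha,\qquad\hat\delta_h:=\delta_h\log(e+1/\delta_h).$$

For solutions of (3.1) we take $\tilde u_h=u_h$, so that $\hat\delta_h=0$. The error is

$$E_h:=\|y-y_h\|_{1,\Omega}+\|p-p_h\|_{1,\Omega}+|u-u_h|_\alpha.$$

It also bounds the $L^2(\Gamma_1)$ error of the discrete co-control $p_h-\alpha(u_h-u^d)$.

## 4. THE RESIDUAL ERROR ESTIMATOR

For $v_h\in V_h$, a load $F$ and a Neumann datum $g$, let

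$$\operatorname{res}_T(v_h;F,g)^2:=h_T^2\|F+\Delta v_h-cv_h\|_{0,T}^2+h_T\|[\partial_nv_h]\|_{0,\partial T\cap\Omega}^2+h_T\|g-\partial_nv_h\|_{0,\partial T\cap\Gamma_1}^2.$$

Fix any integer $m\ge k+1$. The estimator is given by $\eta^2:=\sum_T\eta_T^2$, where

$$\eta_T^2:=\operatorname{res}_T(y_h;f,\tilde u_h)^2+\operatorname{res}_T(p_h;y^d-y_h,0)^2+h_T^{2m}. \tag{4.1}$$

The residuals are the element and edge residuals of [17]. Their weights involve neither $\alpha$ nor the switching points. The last term contributes $\mu_h:=(\sum_Th_T^{2m})^{1/2}\lesssim h^{m-1}$. Like the enlarged marking in [1], it prevents parts of the mesh from staying coarse.

For the analysis we use the auxiliary quantity $\zeta^2:=\sum_T\zeta_T^2$ with

$$\zeta_T^2:=\operatorname{res}_T(R_hy;f,u)^2+\operatorname{res}_T(R_hp;y^d-y,0)^2+h_T^{2m}. \tag{4.2}$$

This is the estimator of two uncoupled linear problems. With the local $L^2$ projections $P_h$ onto polynomials of degree $k$, the oscillations are

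$$\operatorname{osc}_h^2:=\sum_T\Big(h_T^2\|f-P_hf\|_{0,T}^2+h_T^2\|y^d-P_hy^d\|_{0,T}^2+h_T\|u-P_hu\|_{0,\partial T\cap\Gamma_1}^2\Big).$$

As in any Neumann problem, they include the boundary datum, here $u$. The total best approximation error is

$$\mathscr E(\mathscr T_h):=\inf_{v_h\in V_h}\|y-v_h\|_{1,\Omega}+\inf_{v_h\in V_h}\|p-v_h\|_{1,\Omega}+\operatorname{osc}_h+\mu_h.$$

The linear theory [22] gives

$$\|y-R_hy\|_{1,\Omega}+\|p-R_hp\|_{1,\Omega}\lesssim\zeta\approx\mathscr E(\mathscr T_h). \tag{4.3}$$

Put $s:=2/9$. Since $\|v-I_hv\|_{1,T}\lesssim h_T^s\|\nabla^2v\|_{L^{9/8}(T)}$, duality and (R1) yield

$$\|v-R_hv\|_{0,\Omega}\lesssim h^s\|v-R_hv\|_{1,\Omega},\qquad v\in V. \tag{4.4}$$

Suppose that $v$ solves a problem whose load and Neumann datum are bounded in $L^2$. Testing with $v-R_hv$ and using (4.4) and the multiplicative trace inequality gives $\|v-R_hv\|_{1,\Omega}\lesssim h^{s/2}$. Therefore

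$$h^m\le\zeta\lesssim h^{s/2}. \tag{4.5}$$

For solutions of (3.1), the same argument gives $\eta\lesssim h^{s/2}$. None of this uses the regularity of $y^d$.

## 5. UNIFORM RELIABILITY OF THE ERROR ESTIMATOR

We first show that a small value of $\zeta$ forces the mesh to be fine near $Z$. We then deduce that

$$e:=p-R_hp$$

is of higher order in the weighted trace norm dual to (2.4). For $z\in Z$ we write $B_r:=\Omega\cap B(z,r)$.

**Lemma 5.1.** *There are $R_0>0$ and $M\geq1$, independent of $\alpha$ and the mesh, such that for $z\in Z$ and $T\in\mathscr T_h$ with $R:=\alpha+\operatorname{diam}T+\operatorname{dist}(T,z)\le R_0$,*

$$(h_T/R)^M\lesssim R^{-\lambda_z}\zeta+R^\beta. \tag{5.1}$$

**Proof.** Use a complex coordinate $x=x_1+ix_2$ with $z=0$ and $\Gamma_1$ locally on the real axis. Put $\partial:=\partial_1-i\partial_2$ and $n:=k+1$. The element $T\subset\overline{B_R}$ contains a disc $B(x_T,2\ell)$ with $\ell\approx h_T$. If $F$ is holomorphic inside $T$ and $g$ is a polynomial in $x_1,x_2$ of degree less than $n$, then

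$$h_T^{n+1}\max_{|x-x_T|\le\ell}|F^{(n)}(x)|\lesssim\|F-g\|_{0,T}. \tag{5.2}$$

Indeed, convolution with $\partial_1^n$ of a radial mollifier of radius $\ell$ maps $F$ to $F^{(n)}$ and annihilates $g$.

If $\lambda:=\lambda_z<1$, take $F:=\gamma_z(p)\lambda x^{\lambda-1}$. By Lemma 2.1, $|\gamma_z(p)|\gtrsim1$ for small $R_0$, so $|F^{(n)}|\gtrsim R^{\lambda-1-n}$ on $T$. By (R2) and (4.3), $\|F-\partial R_hp\|_{0,T}\lesssim\zeta+R^{\lambda+\beta}$. Thus (5.2) gives (5.1) for every $M\ge n+1$.

Now let $\lambda_z=1$. Near $z$, the domain is the upper half plane or, at a junction, the first quadrant. We proceed in three steps.

*Step 1: the profile of the control.* Write $p(t)$ for the trace on the real axis. By Lemma 2.1 and (R2),

$$|p(0)|\lesssim\alpha,\qquad|p'(0)|\gtrsim1,\qquad|p(t)-p(0)-p'(0)t|\lesssim|t|^{1+\beta}.$$

Define $U(t)$ by applying $\Pi_\alpha$ to $p(0)+p'(0)t$, with $u^d,\psi^{(1)},\psi^{(2)}$ frozen at $0$. At a junction, extend $y$, $u$ and $U$ to $x_1<0$ by odd reflection.

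For a large constant $L$ and a small constant $r_0$, the same bound is active for $u$ and $U$ on $L\alpha<|t|<r_0$. If $\alpha>0$ and $|t|\le L\alpha$, the projection formula gives $|u-U|\lesssim|t|^\beta+|t|^{1+\beta}/\alpha\lesssim\alpha^\beta$. Hence

$$|u(t)-U(t)|\lesssim(\alpha+|t|)^\beta\quad\text{for a.e. }|t|<r_0. \tag{5.3}$$

The function $U$ is piecewise affine on $\mathbb R$. Its breakpoints are among five points $t_1,\dots,t_5\in[-L\alpha,L\alpha]$, repetitions being allowed, and it is constant on either side of this interval. Its total jump $J:=U(+\infty)-U(-\infty)$ satisfies $|J|\gtrsim1$ by (A1) and (A2).

*Step 2: the profile of the state.* We may assume $R_0\le r_0/4$. The function

$$y(x)+\frac1\pi\int_{-r_0}^{r_0}u(t)\log|x-t|\,dt$$

has zero Neumann datum near $0$ and a Laplacian bounded in $L^q$. By even reflection, it is bounded in $C^{1,\beta}$ for $|x|\le r_0/2$. Therefore, on $B_R$,

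$$\partial y(x)=-\frac1\pi\int_{-r_0}^{r_0}\frac{u(t)}{x-t}\,dt+\text{const}+O(R^\beta).$$

Define a holomorphic function in the upper half plane by

$$F(x):=-\frac1\pi\int_{|t|<r_0}\frac{U(t)}{x-t}\,dt-\frac1\pi\int_{|t|>r_0}U(t)\Big(\frac1{x-t}+\frac1t\Big)dt.$$

The second integral is $O(R)$ on $B_R$. We split the integral of $(u-U)/(x-t)$ at $|t|=2R$ and use (5.3). The inner part is $O(R^\beta(1+\log(R/x_2)))$. The outer part is a constant plus $O(R^\beta)$, because $|1/(x-t)+1/t|\lesssim R/t^2$ there. Consequently, for a suitable constant,

$$\|F-\partial R_hy-\text{const}\|_{0,T}\lesssim\zeta+R^{1+\beta}. \tag{5.4}$$

*Step 3: the lower bound.* Integration by parts gives $F^{(n)}=c_nG$ with $c_n\neq0$ and

$$G(x):=\int_{\mathbb R}(x-t)^{-n}\,dU(t).$$

Since $n\ge2$, the function $G$ is rational, with poles of order at most $n$ at the $t_j$, and $G(x)\sim Jx^{-n}$ at infinity. Let $Q(x):=\prod_{j=1}^5(x-t_j)^n$. Then $GQ$ is a polynomial of degree $4n$ with leading coefficient $J$. By Cauchy's estimate,

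$$\max_{|x-x_T|=\ell}|GQ|\ge|J|\,\ell^{4n}.$$

As $|Q|\lesssim R^{5n}$ on $T$, we obtain $h_T^{5n+1}R^{-5n}\lesssim\zeta+R^{1+\beta}$ from (5.2) and (5.4). This is (5.1) with $M=5n+1$. □

In Lemmas 5.2–5.4 we assume $h\le h_0$, where $h_0>0$ is small but independent of $\alpha$. By (4.5), $\zeta$ is then as small as we need.

We use a smooth weight $D$ which equals $(|x-z|^2+(\alpha+\zeta)^2)^{1/2}$ near each $z\in Z$ and is joined to the constant $1$ by a fixed radial cut-off. It satisfies

$$D\approx\alpha+\zeta+d,\qquad|\nabla D|+D|\nabla^2D|\lesssim1,\qquad\partial_nD=0\ \text{ on }\Gamma.$$

Set $D_T:=\min_TD$ and $\rho:=\zeta^{1-\beta/8}$. We call $T$ *exceptional* if $\alpha\le\rho$ and $T\subset\overline{B(z,\rho)}$ for some $z\in Z$ with $\lambda_z=1$.

**Lemma 5.2.** *All elements satisfy $h_T\lesssim D_T$. Those that are not exceptional satisfy $h_T\lesssim\zeta^\kappa D_T$.*

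**Proof.** If $D_T\ge\zeta^{1/(2m)}$, both claims follow from $h_T\le\zeta^{1/m}$. Otherwise Lemma 5.1 applies to the nearest $z\in Z$, with $R\lesssim\zeta^{1/(2m)}$, and gives

$$(h_T/R)^M\lesssim R^{-\lambda_z}\zeta+\zeta^{\beta/(2m)}.$$

Whenever the right-hand side is sufficiently small, $\operatorname{diam}T\le R/2$ and hence $R\lesssim D_T$.

Let $\lambda_z=1$. If $R\ge\rho$, we get $h_T\lesssim\zeta^\kappa D_T$. If $R<\rho$, then $T$ is exceptional. In that case $h_T\le R\lesssim D_T$ if $R\ge C_1\zeta$ with $C_1$ large, and $h_T\le C_1\zeta\lesssim D_T$ otherwise.

Let $\lambda_z<1$ and fix $b\in(1,1/\lambda_z)$. If $R\ge\zeta^b$, the displayed bound gives $h_T\lesssim\zeta^\kappa D_T$. If $R<\zeta^b$, then $h_T\le\zeta^b\lesssim\zeta^{b-1}D_T$. □

The exceptional elements are handled by a discrete form of Widman's hole-filling argument [25].

**Lemma 5.3.** *If $\alpha\le\rho$ and $z\in Z$ has $\lambda_z=1$, then $\|e\|_{1,B_\rho}\lesssim\zeta^{1+\kappa}$.*

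**Proof.** Let $\rho_1:=\zeta^{1-\beta/4}$ and $\rho\le r\le\rho_1$. By Lemma 5.2, an element meeting $B_{4r}$ either lies in $\overline{B_\rho}$ or has diameter at most $r$. Since $p$ is bounded in $C^{1,\beta}$ near $z$,

$$\|\nabla(p-I_hp)\|_{0,B_{4r}}\lesssim r^{1+\beta}. \tag{5.5}$$

Put $e_h:=I_hp-R_hp$, $\Phi(r):=\|\nabla e_h\|_{0,B_r}^2$ and $A_r:=B_{4r}\setminus B_r$. Let $\bar e$ be the mean of $e_h$ over $A_r$ if $z$ is a switching point, and $\bar e:=0$ if it is a junction. The Poincaré–Friedrichs inequality gives

$$\|e_h-\bar e\|_{0,O}\lesssim r\|\nabla e_h\|_{0,O}\qquad\text{for }O=A_r\text{ and }O=B_{4r}.$$

Take a cut-off $\chi$ equal to $1$ on $B_{2r}$ and to $0$ outside $B_{3r}$, with $|\nabla\chi|\lesssim1/r$. The function $v_h:=I_h(\chi(e_h-\bar e))\in V_h$ equals $e_h-\bar e$ on the elements meeting $B_r$. The other elements of its support lie in $\overline{A_r}$. Freezing $\chi$ at a point of such an element and using inverse estimates, we find

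$$\|\nabla v_h\|_{0,T}\lesssim\|\nabla e_h\|_{0,T}+r^{-1}\|e_h-\bar e\|_{0,T}.$$

Moreover, $\|v_h\|_{0,\Omega}\lesssim r\Phi(4r)^{1/2}$ and $\|e\|_{0,\Omega}\lesssim\zeta\le r$. Thus $a(e,v_h)=0$ and (5.5) imply

$$\Phi(r)\le C\big(\Phi(4r)-\Phi(r)\big)+Cr^{1+\beta}\Phi(4r)^{1/2}.$$

Adding $C\Phi(r)$ and applying Young's inequality gives $\Phi(r)\le\vartheta\Phi(4r)+Cr^{2+2\beta}$ with a fixed $\vartheta<1$. We iterate between $\rho$ and $\rho_1=\zeta^{-\beta/8}\rho$ to obtain

$$\Phi(\rho)\lesssim\zeta^{2\kappa}\Phi(\rho_1)+\rho_1^{2+2\beta}.$$

Here $\rho_1^{1+\beta}\le\zeta^{1+\beta/2}$, and so $\Phi(\rho_1)\lesssim\zeta^2$. Together with (5.5), this bounds $\nabla e$. The $L^2$ part follows from (4.4) and (4.5). □

**Lemma 5.4.** *There holds $\|D^{-1/2}e\|_{0,\Gamma_1}\lesssim\zeta^{1+\kappa}$.*

**Proof.** Let $L:=4+|\log\zeta|$, so that $\int_\Omega D^{-2}\lesssim L$. Hölder's inequality, (R3) with $t=L$, and $D\gtrsim\zeta$ give

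$$\|v/D\|_{0,\Omega}\lesssim L\|v\|_{1,\Omega},\qquad v\in V.$$

Put $X:=\|e/D\|_{0,\Omega}$ and let $g\in V$ solve $a(g,\cdot)=(e/D^2,\cdot)_{0,\Omega}$. Then $\|g\|_{1,\Omega}\lesssim LX$ and $\|g/D\|_{0,\Omega}\lesssim L^2X$.

Since $\partial_nD=0$, the function $D^sg$ solves the problem with homogeneous boundary conditions and load $D^{s-2}e-2\nabla D^s\cdot\nabla g-g\Delta D^s$. Both this load and $\nabla^2(D^sg)-D^s\nabla^2g$ are bounded by a multiple of

$$D^{s-1}\big(|e|/D+|\nabla g|+|g|/D\big).$$

We have $8/9=1/2+(1-s)/2$ and $\|D^{s-1}\|_{L^{2/(1-s)}}\lesssim L$. Hence (R1) yields $\|D^s\nabla^2g\|_{L^{9/8}}\lesssim L^3X$.

By Galerkin orthogonality, the inclusion $\ell^{9/8}\subset\ell^2$, and Lemmas 5.2 and 5.3,

$$X^2=a(e,g-I_hg)\lesssim\Big(\sum_T(h_T/D_T)^{2s}\|e\|_{1,T}^2\Big)^{1/2}L^3X\lesssim\zeta^{1+\kappa}L^3X.$$

After decreasing $\kappa$, this gives $X\lesssim\zeta^{1+\kappa}$. The trace theorem in $W^{1,1}(\Omega)$, applied to $e^2/D$, shows that $\int_{\Gamma_1}e^2/D\lesssim X\|e\|_{1,\Omega}+X^2$. The assertion follows. □

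**Lemma 5.5.** *On every mesh, every approximate solution satisfies*

$$\|y_h-R_hy\|_{1,\Omega}+\|p_h-R_hp\|_{1,\Omega}+|u-u_h|_\alpha\lesssim\zeta^{1+\kappa}+\hat\delta_h, \tag{5.6}$$

$$\Big(\sum_T(\eta_T-\zeta_T)^2\Big)^{1/2}\lesssim\zeta^{1+\kappa}+\hat\delta_h+(\zeta\hat\delta_h)^{1/2}. \tag{5.7}$$

**Proof.** If $h>h_0$, the left-hand sides are bounded and $\zeta\ge h_0^m$, so there is nothing to prove. Let $h\le h_0$ and put

$$w:=u-\tilde u_h,\qquad\mathscr N:=\mathscr N(w),\qquad\xi:=\|u_h-\tilde u_h\|_*,\qquad\theta_y:=R_hy-y_h,\qquad\theta_p:=R_hp-p_h.$$

For $v_h\in V_h$ we have

$$a(\theta_y,v_h)=(u-u_h,v_h)_{0,\Gamma_1},\qquad a(\theta_p,v_h)=-(y-y_h,v_h)_{0,\Omega}. \tag{5.8}$$

Therefore $\|\theta_p\|_{1,\Omega}\lesssim\|y-y_h\|_{0,\Omega}$ and

$$(\theta_p,u-u_h)_{0,\Gamma_1}=-\|y-y_h\|_{0,\Omega}^2+(y-y_h,y-R_hy)_{0,\Omega}.$$

The inclusion $\tilde u_h\in\Pi_\alpha(p_h)$, tested with $u$, gives

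$$\mathscr N^2\le(p-p_h,w)_{0,\Gamma_1}=(e,w)_{0,\Gamma_1}+(\theta_p,u-u_h)_{0,\Gamma_1}+(\theta_p,u_h-\tilde u_h)_{0,\Gamma_1}.$$

By (2.4) and $|w|\lesssim1$,

$$\int_{\Gamma_1}Dw^2\lesssim\mathscr N^2+\zeta\mathscr N. \tag{5.9}$$

Using Lemma 5.4, (4.4) and (4.5), we arrive at

$$\mathscr N^2+\|y-y_h\|_{0,\Omega}^2\lesssim\zeta^{1+\kappa}(\mathscr N^2+\zeta\mathscr N)^{1/2}+\zeta^{2+2\kappa}+\xi^2.$$

Young's inequality yields, with a smaller $\kappa$,

$$\mathscr N+\|y-y_h\|_{0,\Omega}\lesssim\zeta^{1+\kappa}+\xi.$$

By (2.3), (2.4) and (5.8), we have $\xi\lesssim\Lambda(\delta_h)$, $|w|_\alpha\lesssim\mathscr N$ and $\|\theta_y\|_{1,\Omega}\lesssim\Lambda(\mathscr N)+\xi$. The function $\Lambda$ is increasing and subadditive, and $\Lambda(\Lambda(\delta_h))\le\hat\delta_h$. A further decrease of $\kappa$ absorbs the logarithm in $\Lambda(\zeta^{1+\kappa})$. This proves (5.6).

The triangle inequality and inverse estimates bound the left-hand side of (5.7) by a multiple of

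$$\|\theta_y\|_{1,\Omega}+\|\theta_p\|_{1,\Omega}+\|y-y_h\|_{0,\Omega}+\Big(\sum_Th_T\|w\|_{0,\partial T\cap\Gamma_1}^2\Big)^{1/2}.$$

For the last term we use $h_T\lesssim D_T$ and (5.9). □

These lemmas give the first main result.

**Theorem 5.1.** *Assume* (A1), (A2) *and let $y^d$ be regular. There are $C,\kappa>0$ such that, for all $\alpha\in[0,1]$ and all meshes of a given shape regularity, every approximate solution satisfies*

$$E_h\le C(\eta+\hat\delta_h). \tag{5.10}$$

*For solutions of* (3.1) *we have $E_h\le C\eta$, $\eta\approx\zeta$, and*

$$\|y_h-R_hy\|_{1,\Omega}+\|p_h-R_hp\|_{1,\Omega}+|u-u_h|_\alpha\le C\eta^{1+\kappa}. \tag{5.11}$$

**Proof.** By (5.7), $\zeta\le\eta+C\zeta^{1+\kappa}+\zeta/4+C\hat\delta_h$. If $h$ is below a threshold independent of $\alpha$, then $C\zeta^\kappa\le1/4$ by (4.5), and so $\zeta\lesssim\eta+\hat\delta_h$. Above the threshold the same bound holds, since $\zeta\lesssim1\lesssim h^m\le\eta$. Now (4.3) and (5.6) give (5.10) and (5.11). If $\delta_h=0$, then (5.7) also gives $\eta\lesssim\zeta$. □

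In the unweighted norm, (5.11) implies $\|u-u_h\|_{0,\Gamma_1}\lesssim\eta^{(1+\kappa)/2}$. We do not claim a uniform linear bound in that norm.

## 6. UNIFORM EFFICIENCY OF THE ERROR ESTIMATOR

From here on we consider solutions of (3.1). The comparison with $\zeta$ yields the lower bound and a Céa lemma at the same time.

**Theorem 6.1.** *Under the assumptions of Theorem 5.1, uniformly in $\alpha\in[0,1]$ and in the mesh,*

$$\eta\approx E_h+\operatorname{osc}_h+\mu_h\approx\mathscr E(\mathscr T_h). \tag{6.1}$$

*Moreover, in the energy norm $\|v\|_a^2:=a(v,v)$,*

$$\|y-y_h\|_a^2+\|p-p_h\|_a^2\le\inf_{v_h\in V_h}\|y-v_h\|_a^2+\inf_{v_h\in V_h}\|p-v_h\|_a^2+C\,\mathscr E(\mathscr T_h)^{2+2\kappa}.$$

**Proof.** By Theorem 5.1 and (4.3), $\eta\approx\zeta\approx\mathscr E(\mathscr T_h)\le E_h+\operatorname{osc}_h+\mu_h\lesssim\eta$. The second assertion follows from (5.11) and Pythagoras' theorem. □

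Locally uniform estimates of this kind require the zeros of $p_0$ to be simple.

**Proposition 6.1.** *Suppose that $p_0$ and its tangential derivative vanish at a point $z$ of an open side of $\Gamma_1$. Then there are no $L^q$ neighbourhood of $y^d$ and constant $C$ such that $\|u-u_h\|_{L^1}\le C\eta$ holds for all desired states in the neighbourhood, all $\alpha\in(0,1]$ and all meshes.*

**Proof.** The Neumann condition gives $\nabla p_0(z)=0$. Let $0\le\chi_r\le1$ be a scaled radial cut-off, equal to $1$ on $B(z,r)$ and supported in $B(z,2r)$. By Morrey's inequality, $\|\chi_rp_0\|_{\mathscr D}\lesssim\|\nabla^2p_0\|_{L^q(B_{2r})}\to0$ as $r\to0$.

Let $\mathscr U$ be the set of $v\in K$ with $v=u_0$ outside $B(z,r)$. It is not precompact in $L^1(\Gamma_1)$. Each $v\in\mathscr U$ belongs to $\Pi_0((1-\chi_r)p_0)$. For small $r$, it is therefore the optimal control for $\alpha=0$ and some desired state in the given neighbourhood. By the standard convergence of Tikhonov regularization, it is the $L^2$ limit of the corresponding optimal controls as $\alpha\to0$.

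If the estimate held, $\mathscr U$ would thus lie within $O(h^{s/2})$ of the set of discrete controls with $\alpha>0$ on $\mathscr T_h$. For a fixed mesh, that set is precompact in $L^1$. Indeed, its elements are projections of $u^d+v_h$ with $v_h\in V_h$. They do not change if $v_h$ is truncated at a fixed large level, and the truncated traces have uniformly bounded variation. Letting $h\to0$ shows that $\mathscr U$ is precompact, a contradiction. □

## 7. THE BULK CRITERION AND ITS UNIFORM OPTIMALITY

Let $\mathbb T$ be the set of conforming newest vertex bisection refinements of an initial mesh $\mathscr T_0$, labelled as in [2]. The initial mesh may be arbitrarily coarse. Fix $\Theta\in(0,1)$.

**Algorithm.** For $\ell=0,1,2,\dots$:

*Step 1.* Compute a solution of (3.1) on $\mathscr T_\ell$ and the indicators (4.1).

*Step 2.* Collect elements in $\mathscr M_\ell$ in the order of decreasing $\eta_T$ until $\Theta\eta_\ell^2\le\sum_{T\in\mathscr M_\ell}\eta_T^2$.

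*Step 3.* Let $\mathscr T_{\ell+1}\in\mathbb T$ be the coarsest refinement in which all elements of $\mathscr M_\ell$ are bisected.

In contrast to [17], there is a single bulk criterion and no forced refinement at the discrete free boundary.

We need the linear theory for $\zeta$. For the two linear problems in (4.2), the usual stability, reduction, discrete reliability and orthogonality properties hold with constants depending only on $\mathscr T_0$, $\Gamma_1$, $c$ and $k$. The term $h_T^{2m}$ preserves them, since bisection reduces its contribution by the factor $2^{1-m}$. For $\nu>0$ put

$$\mathbb A_\nu:=\sup_{N\ge0}\,(N+1)^\nu\min\{\mathscr E(\mathscr T):\mathscr T\in\mathbb T,\ \#\mathscr T-\#\mathscr T_0\le N\}.$$

By [4], [3, Sections 3 and 4] and (4.3), we have:

**(L1)** Refinement increases $\zeta$ at most by a fixed factor. If in each step of a sequence the refined elements carry a fixed fraction of $\zeta^2$, then $\zeta_{\ell+j}\lesssim\vartheta^j\zeta_\ell$ with a fixed $\vartheta<1$.

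**(L2)** There is $\Theta_*\in(0,1]$, depending only on $\mathscr T_0,\Gamma_1,c,k$, with the following property. If $\Theta'<\Theta_*$, every $\mathscr T\in\mathbb T$ has a subset $\mathscr S$ with $\sum_{T\in\mathscr S}\zeta_T^2\ge\Theta'\zeta^2$ and $\#\mathscr S\lesssim(\mathbb A_\nu/\zeta)^{1/\nu}$.

Transferring such results by comparison with a linear problem is the strategy of [5,14]. To do so uniformly in $\alpha$, we need (5.7) and a uniform bound on the length of the initial phase. The latter uses a compactness argument in the spirit of [20].

**Lemma 7.1.** *For every $h_*>0$ there is $\ell_0$, independent of $\alpha\in[0,1]$, such that $\mathscr T_\ell$ has mesh size at most $h_*$ for $\ell\ge\ell_0$.*

**Proof.** Otherwise there are runs in which the mesh size exceeds $h_*$ for arbitrarily many steps. In each step, record the mesh and a marked element with the largest indicator. There are finitely many possibilities on each level. A diagonal argument therefore gives an infinite sequence $(\mathscr T_\ell,T_\ell)$ with mesh sizes above $h_*$, each initial segment of which occurs in some run. In these runs, $\eta_{T_\ell}\ge h_*^m$. The $T_\ell$ are bisected and hence pairwise distinct, so $|T_\ell|\to0$.

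In all runs, $y_h$ and $p_h$ are Ritz projections of solutions whose loads and Neumann data are uniformly bounded in $L^2$. These solutions lie in a compact set $\mathscr K\subset V$. The Ritz projections $R_\ell$ onto the nested spaces converge strongly, hence uniformly on $\mathscr K$. Thus $\bigcup_\ell R_\ell\mathscr K$ is precompact in $V$. If $\tilde T$ denotes the patch of $T$, inverse estimates give

$$\eta_T\lesssim\|y_h\|_{1,\tilde T}+\|p_h\|_{1,\tilde T}+h_T^{1/2}.$$

By precompactness, the right-hand side tends to zero for $T=T_\ell$, a contradiction. □

**Theorem 7.1.** *Assume* (A1), (A2) *and let $y^d$ be regular. For every $\Theta\in(0,1)$ there are $C>0$ and $\vartheta<1$, independent of $\alpha\in[0,1]$, such that*

$$\eta_{\ell+j}\le C\vartheta^j\eta_\ell,\qquad\ell,j\ge0. \tag{7.1}$$

*If $\Theta<\Theta_*$, then for every $\nu>0$ there is $C_\nu$, independent of $\alpha\in[0,1]$, such that*

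$$E_\ell+\eta_\ell\le C_\nu\,\mathbb A_\nu\,(\#\mathscr T_\ell-\#\mathscr T_0+1)^{-\nu},\qquad\ell\ge0. \tag{7.2}$$

**Proof.** Let $\tau>0$. By Lemma 7.1, (4.5) and (5.7), there is $\ell_0$, independent of $\alpha$, with

$$\sum_{T\in\mathscr T_\ell}(\eta_T-\zeta_T)^2\le\tau^2\zeta_\ell^2,\qquad\ell\ge\ell_0.$$

For these $\ell$,

$$\Big(\sum_{T\in\mathscr M_\ell}\zeta_T^2\Big)^{1/2}\ge\big(\sqrt\Theta\,(1-\tau)-\tau\big)\zeta_\ell.$$

For small $\tau$, (L1) gives linear convergence of $\zeta_\ell$ from level $\ell_0$ on. The first $\ell_0$ steps change only the constant. Since $\eta_\ell\approx\zeta_\ell$, we obtain (7.1).

Now let $\Theta<\Theta'<\Theta_*$ and require also $\sqrt{\Theta'}-\tau\ge(1+\tau)\sqrt\Theta$. For $\ell\ge\ell_0$, the set $\mathscr S$ of (L2) then satisfies the bulk criterion of Step 2. As $\mathscr M_\ell$ has minimal cardinality,

$$\#\mathscr M_\ell\lesssim(\mathbb A_\nu/\eta_\ell)^{1/\nu}.$$

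This also holds for $\ell<\ell_0$, where $\#\mathscr M_\ell\lesssim1$ and $\eta_\ell\lesssim\eta_0\lesssim\mathbb A_\nu$. The closure estimate of [2] and (7.1) yield

$$\#\mathscr T_\ell-\#\mathscr T_0+1\lesssim1+\sum_{j<\ell}\#\mathscr M_j\lesssim(\mathbb A_\nu/\eta_\ell)^{1/\nu}.$$

Together with Theorem 5.1, this proves (7.2). □

The threshold $\Theta_*$ is that of the linear theory and enters only through (L2). For the Dirichlet Poisson problem it has recently been removed [8]. The term $\mu_h$ does not affect which rates $\nu\le(m-1)/2$ are attainable, as an overlay with uniform refinements shows.

## 8. EXPLICIT CONVERGENCE RATES

The quantity $\mathbb A_\nu$ depends on the solution and hence on $\alpha$. It remains to bound it uniformly.

**Theorem 8.1.** *Assume* (A1), (A2), *let $y^d$ be regular, and let $\Theta<\Theta_*$.*

(a) *For all $\alpha\in[0,1]$, we have $E_\ell+\eta_\ell\lesssim(\#\mathscr T_\ell)^{-1/2}$.*

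(b) *Suppose also that $f,y^d\in C^\infty(\overline\Omega)$ and that $u^d,\psi^{(1)},\psi^{(2)}$ are smooth on each closed side. Then there is $\alpha_0>0$ such that $E_\ell+\eta_\ell\lesssim(\#\mathscr T_\ell)^{-k/2}$ for all $\alpha\in[0,\alpha_0]$.*

**Proof.** (a) Consider the $L^1$ modulus of continuity of $u$ on a side, with step $\tau$. Since $u_0$ is piecewise Hölder continuous, Lemma 2.1 bounds it by $C(\alpha+\tau^\beta)$. For $\alpha>0$, the projection formula bounds it by $C\tau^\beta/\alpha$. It is therefore $O(\tau^{\beta/2})$ uniformly in $\alpha$.

Since $|u|\lesssim1$, it follows that $u$ is bounded in $W^{1-1/t,t}$ for a fixed $t\in(1,9/8]$ with $t<1+\beta/2$. By (R1),

$$\|y\|_{W^{2,t}(\Omega)}+\|p\|_{W^{2,t}(\Omega)}\lesssim1. \tag{8.1}$$

Such functions can be approximated in $H^1$ to order $N^{-1/2}$ on a mesh in $\mathbb T$ with $O(N)$ elements [21]. Overlay this mesh with one that has $h\lesssim N^{-1/2}$ and boundary edges of length $O(1/N)$. By the closure estimate, the latter also needs only $O(N)$ elements. Then $\operatorname{osc}_h+\mu_h\lesssim N^{-1/2}$, so $\mathbb A_{1/2}\lesssim1$.

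(b) By Lemma 2.1, the inactive set lies within distance $C\alpha$ of $Z$. For small $\alpha$, (R2) shows that $p-\alpha(\psi^{(i)}-u^d)$ is strictly monotone along $\Gamma_1$ near each point of $Z$. Hence the set $S$ formed by the vertices, $Z$, and the end points of the inactive intervals has bounded cardinality. Put $\varrho:=\operatorname{dist}(\cdot,S)$ and $\varepsilon:=2-2/t$. We claim that

$$|\nabla^{k+1}y|+|\nabla^{k+1}p|\lesssim\varrho^{\varepsilon-k-1}. \tag{8.2}$$

Cover $\overline\Omega\setminus S$ by interior discs and by half discs centred on $\Gamma$, with radii equal to small multiples of $\varrho$ at the centre $x_0$. By (8.1), $y$ and $p$ are bounded in $C^\varepsilon$. On the doubled disc or half disc, rescaled to unit size, the functions

$$\varrho(x_0)^{-\varepsilon}(y-y(x_0)),\qquad\varrho(x_0)^{-\varepsilon}(p-p(x_0))$$

are therefore bounded. They solve a linear system whose coefficients and data are bounded in every $C^j$. Indeed, $1/\alpha$ occurs only on inactive boundary pieces, where both $\varrho(x_0)/\alpha$ and $p(x_0)/\alpha$ are bounded. Local elliptic regularity gives (8.2).

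Given $H\in(0,1)$, put $b:=\varepsilon/(2k)$ and $\varrho_T:=\max_T\varrho$. As in [13], bisect until $h_T\le H\varrho_T^{1-b}$ for all $T$. The number of marked elements of size $\tau$ is at most

$$C\tau^{-2}\min\{1,(\tau/H)^{2/(1-b)}\}.$$

Summation over the generations and the closure estimate give $O(H^{-2})$ elements.

On the elements with $\operatorname{diam}T\le\varrho_T/2$, (8.2) bounds the squared interpolation errors and the squared oscillation of $u=\partial_ny$ by

$$CH^{2k}\int_\Omega\varrho^{\varepsilon-2}\lesssim H^{2k}.$$

The other elements lie within distance $CH^{1/b}$ of $S$. By (8.1) and $|u|\lesssim1$, their squared contributions sum to $O(H^{2\varepsilon/b})=O(H^{2k})$. The remaining oscillations and $\mu_h$ are $O(H^k)$. Hence $\mathbb A_{k/2}\lesssim1$.

In both cases the assertion follows from Theorem 7.1. □

For comparison, let $\alpha=0$ and suppose that a switching point exists. Lemma 5.1 then shows that $\eta\gtrsim(\#\mathscr T_h)^{-1/2}$ on quasi-uniform meshes, whatever the degree. For smooth data, the adaptive loop attains the full rate $k/2$ without any knowledge of the switching points.

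## REFERENCES

1. A. Bespalov, A. Haberl, and D. Praetorius, Adaptive FEM with coarse initial mesh guarantees optimal convergence rates for compactly perturbed elliptic problems. *Comput. Methods Appl. Mech. Engrg.* (2017) **317**, 318–340.
2. P. Binev, W. Dahmen, and R. DeVore, Adaptive finite element methods with convergence rates. *Numer. Math.* (2004) **97**, 219–268.
3. C. Carstensen, M. Feischl, M. Page, and D. Praetorius, Axioms of adaptivity. *Comput. Math. Appl.* (2014) **67**, 1195–1253.
4. J. M. Cascón, C. Kreuzer, R. H. Nochetto, and K. G. Siebert, Quasi-optimal convergence rate for an adaptive finite element method. *SIAM J. Numer. Anal.* (2008) **46**, 2524–2550.
5. X. Dai, J. Xu, and A. Zhou, Convergence and optimal complexity of adaptive finite element eigenvalue computations. *Numer. Math.* (2008) **110**, 313–355.
6. N. von Daniels and M. Hinze, Variational discretization of a control-constrained parabolic bang-bang optimal control problem. arXiv:1707.01454.
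7. K. Deckelnick and M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.* (2012) **51**, 931–939.
8. L. Diening and J. Storn, Optimal AFEM convergence for any bulk parameter smaller than one. arXiv:2610.39719.
9. F. Fuica, A posteriori error estimates for a bang-bang optimal control problem. arXiv:2409.03064.
10. F. Fuica and N. Jork, Adaptive finite element method for an unregularized semilinear optimal control problem. arXiv:2505.04439.
11. F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, Quasi-best approximation in optimization with PDE constraints. *Inverse Problems* (2020) **36**, 014004.
12. F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, A posteriori error analysis for optimization with PDE constraints. arXiv:2503.13170.
13. F. Gaspoz and P. Morin, Convergence rates for adaptive finite elements. *IMA J. Numer. Anal.* (2009) **29**, 917–936.
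14. W. Gong and N. Yan, Adaptive finite element method for elliptic optimal control problems: convergence and optimality. *Numer. Math.* (2017) **135**, 1121–1170.
15. P. Grisvard, *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston, 1985.
16. M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.* (2005) **30**, 45–61.
17. R. H. W. Hoppe, Y. Iliash, C. Iyyunni, and N. H. Sweilam, A posteriori error estimates for adaptive finite element discretizations of boundary control problems. *J. Numer. Math.* (2006) **14**, 57–82.
18. K. Kohls, C. Kreuzer, A. Rösch, and K. G. Siebert, Convergence of adaptive finite elements for optimal control problems with control constraints. *North-West. Eur. J. Math.* (2018) **4**, 157–184.
19. K. Kohls, A. Rösch, and K. G. Siebert, A posteriori error analysis of optimal control problems with control constraints. *SIAM J. Control Optim.* (2014) **52**, 1832–1861.
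20. P. Morin, K. G. Siebert, and A. Veeser, A basic convergence result for conforming adaptive finite elements. *Math. Models Methods Appl. Sci.* (2008) **18**, 707–737.
21. R. H. Nochetto, K. G. Siebert, and A. Veeser, Theory of adaptive finite element methods: an introduction. In: *Multiscale, Nonlinear and Adaptive Approximation*, Springer, Berlin, 2009, pp. 409–542.
22. R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods.* Oxford University Press, Oxford, 2013.
23. D. Wachsmuth, Robust error estimates for regularization and discretization of bang-bang control problems. *Comput. Optim. Appl.* (2015) **62**, 271–289.
24. G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.* (2011) **17**, 858–886.
25. K.-O. Widman, Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* (1971) **5**, 299–308.
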